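# The Annotation Cost of Recognizing Augmented Classes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Complementary Labels Learning with Augmented Classes (CLLAC) asks for a classifier that is trained on labels of the form "not class $k$" and must flag test instances from unseen classes. The existing analysis bounds the error of one estimator, but does not say how much annotation the task requires. In this paper, we determine this amount for linear classifiers with $K$ known classes and margin $\gamma$. With unlimited computation, recognizing the augmented class requires no annotation at all. In polynomial time, assuming Learning with Errors, it requires $K^{2-o(1)}/\gamma^2$ units of $\chi^2$-information from the annotator. This holds for every protocol that annotates each instance at most once, even if the learner chooses instances and questions adaptively and has any polynomial amount of unlabeled data. Moreover, a convex unbiased risk estimator matches the bound under every symmetric annotation scheme. The cost is therefore about $K^3/\gamma^2$ complementary labels, or $K^2/\gamma^2$ yes/no questions. Finally, with polynomially fewer complementary labels, an efficient learner cannot even tell whether an augmented class is present, although the data are exactly separable.

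**Keywords:** Complementary Labels, Augmented Classes, Unbiased Estimator, Learning with Errors

## 1. Introduction

Weakly supervised learning replaces exact labels by answers that are cheaper to collect or less revealing. In Complementary Labels Learning (CLL), the annotator names a class to which the instance does not belong [1]. Such an answer carries little information when there are many classes, so it matters how many answers are needed.

Earlier work on CLL mostly constructs risk estimators. Ishida et al. [1, 2] derive unbiased estimators for uniform complementary labels. Yu et al. [3] treat biased labels, and Feng et al. [4] allow several labels per instance. Mai et al. [5] report that uniform complementary labels give only 5–7% accuracy on CIFAR-100, and improve on this by redesigning the annotation protocol.

In an open environment, the classifier also meets classes that were absent from training. Li et al. [6] formulate this problem as CLLAC. They combine complementary labels with unlabeled test data in an unbiased risk, give a convex form of it, and prove an error bound that grows with $K$. Their method takes the proportion of augmented instances as an input. It remains unclear whether a cost growing with $K$ is necessary, whether better questions would avoid it, and whether the proportion can be estimated cheaply.

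In this paper, we answer these questions for large-margin linear classifiers. To separate known from augmented instances, labels are statistically unnecessary (Proposition 3). Their role is computational, and we measure it by the total $\chi^2$-information in the annotator's answers. Under Learning with Errors (LWE), we prove two lower bounds.

- With information $K^{2-\alpha}/\gamma^2$, for any fixed $\alpha>0$, no efficient interactive learner beats a constant prediction (Theorem 5).
- With $K^{3-\alpha}/\gamma^2$ uniform complementary labels, no efficient test detects the existence of an augmented class, even on exactly separable data (Theorem 6).

Information $O(K^2/\gamma^2)$ from any symmetric scheme suffices for a convex unbiased estimator (Theorem 2). Thus this simple passive method is optimal among efficient interactive methods, up to an arbitrarily small power of $K$.

## 2. Preliminaries

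In this section, we describe annotation schemes, review the closest work, and state the hardness assumption.

### 2.1. Complementary Labels Learning

An *annotation channel* $N$ assigns to each class $k\in[K]$ a distribution $N_k$ on a finite set of answers. Let $\bar N=\frac1K\sum_kN_k$, and discard answers with $\bar N(z)=0$. The *cost* of the channel is its $\chi^2$-information
$$
\chi(N)=\frac1K\sum_{k=1}^K\chi^2(N_k\|\bar N),\qquad \chi^2(P\|P')=\sum_z\frac{(P(z)-P'(z))^2}{P'(z)}.
$$
Since $\sum_kN_k(z)^2\le K\bar N(z)\max_kN_k(z)$, a channel with $q$ answers costs at most $\min(K,q)-1$.

A channel is *symmetric* if every permutation $\pi$ of the classes is matched by a permutation $\pi'$ of the answers with $N_{\pi(k)}(\pi'(z))=N_k(z)$. For example, a uniformly random set of $t$ incorrect classes is a symmetric channel of cost $t/(K-t)$. Standard CLL is the case $t=1$.

### 2.2. Learning with Augmented Classes

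Learning augmented classes from unlabeled data goes back to Da et al. [7], and Zhang et al. [8] give an unbiased estimator for ordinary labels.

Under a linear classifier, the augmented region is an intersection of $K$ halfspaces. Such intersections are hard to learn under lattice assumptions [9, 10]. This indicates that some annotation is needed, but not how much.

Trade-offs between supervision and computation have been studied mainly for restricted classes of algorithms, such as statistical queries. Yi et al. [11] treat binary Gaussian models. Quadratic gaps are known for noisy halfspaces [12] and for regression with oblivious contamination [13]. Superpolynomial bounds are known for certain multiclass noise matrices [14] and partial-label schemes [15]. These results concern particular passive channels. Ours concern augmented classes, arbitrary adaptively chosen channels, and all polynomial-time algorithms.

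We borrow several tools: LWE with non-uniform matrices [16], quadratic features for lattice problems [9], $\chi^2$ bounds for constrained observations [17], Rényi arguments for search problems [18], and Regev's search-to-decision reduction [19]. Comparing a planted model with a statistically close surrogate is also an idea of [13].

### 2.3. Learning with Errors

Let $\varphi$ be the distribution on the integers in $[-\lambda,\lambda]$ with $\varphi(x)\propto e^{-\pi x^2/(4\lambda)}$. For a secret $s\sim\varphi^\lambda$ and a prime $Q$, an LWE sample is $(a,\langle a,s\rangle+e)$ modulo $Q$, where $a\in\mathbb Z_Q^\lambda$ is uniform and $e\sim\varphi$. A quantity is *negligible* if it is eventually smaller than every inverse power of $\lambda$.

**Assumption (LWE).** For every constant $C_0\ge2$ and every sequence of primes $Q\in[\lambda^{C_0},2\lambda^{C_0}]$, polynomial-size circuits distinguish polynomially many LWE samples from uniform samples with only negligible advantage.

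This is the usual assumption with polynomial modulus [19], in the normal form of [20]. It implies that $s$ can be found only with negligible probability, because a candidate can be checked on fresh samples. Since the assumption concerns circuits, our reductions may hard-wire any randomness that is independent of their input.

## 3. Methodology

In this section, we formalize the problem, present the estimator, and then show that its annotation cost cannot be substantially improved.

### 3.1. Problem Formalization

Instances lie in the unit ball of $\mathbb R^d$. Known examples follow $p_{kcl}$ and have labels in $[K]$. Augmented examples follow $p_{ac}$ and have the label $ac$. As in [6], the test distribution is
$$
p_{te}=\theta p_{kcl}+(1-\theta)p_{ac}.
$$
The classification risk and the detection risk are
$$
R(h)=\Pr_{te}[h(x)\ne y],\qquad R_{det}(h)=\theta\Pr_{kcl}[h(x)=ac]+(1-\theta)\Pr_{ac}[h(x)\ne ac].
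$$
Note that $R_{det}\le R$, and that a constant prediction has detection risk $\min(\theta,1-\theta)$.

Let $0<\gamma\le1$. The problem is *$(\gamma,\eta)$-separable* if there are vectors $w_1,\dots,w_K$ of norm at most $1$ such that, with $w_{ac}=0$, the hinge loss
$$
u(x,y)=\max_{y'\ne y}\big(1-\langle w_y-w_{y'},x\rangle/\gamma\big)_+
$$
has mean at most $\eta$ under both $p_{kcl}$ and $p_{ac}$. The case $\eta=0$ is exact separation with margin $\gamma$.

**Interactive learners.** The learner receives a pool of instances from $p_{kcl}$, whose labels $y_i$ are hidden, and an unlabeled sample from $p_{te}$. In each round it chooses an index $i$ not chosen before and a channel $N$, and receives an answer drawn from $N_{y_i}$. Both choices may depend on everything seen so far. Finally, it classifies a fresh test instance.

Its *budget* is at most $\mathcal I$ if the costs of its channels sum to at most $\mathcal I$ on every run. Its *size* is the size of a randomized circuit for training and prediction, including samplers for the chosen channels. The size also bounds the number of instances read.

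Several questions about one instance must be combined into one channel. This convention is necessary: $O(K\log K)$ complementary labels on one instance reveal its class with high probability, although their separate costs sum to only $O(\log K)$.

### 3.2. Unbiased Risk Estimator

For a matrix $W\in\mathbb R^{K\times d}$, let $f=Wx$ and $f_{ac}=0$, and let $h_W$ predict a label of largest score. We use the sparsemax loss [21]
$$
\ell(f,y)=\Phi(f)-f_y,\qquad \Phi(f)=\max_p\Big\{\sum_{k\le K}p_kf_k+\tfrac12(1-\|p\|^2)\Big\},
$$
where $p$ ranges over distributions on $[K]\cup\{ac\}$. The label enters linearly, which keeps the rewritten risk convex, as in [6, 22].

**Rewriting the risk.** For a symmetric channel of cost $\chi>0$, define
$$
\tilde e_k(z)=\frac1K+\frac{K-1}{K\chi}\Big(\frac{N_k(z)}{\bar N(z)}-1\Big).
$$

**Lemma 1.** *For every $y\in[K]$, we have $\mathbb E[\tilde e(z)\mid y]=e_y$, the $y$-th unit vector, and $\mathbb E[\|\tilde e(z)\|^2\mid y]\le K/\chi$. Consequently,*
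$$
R_\ell(W):=\mathbb E_{te}\,\ell(Wx,y)=\mathbb E_{te}\,\Phi(Wx)-\theta\langle W,M\rangle,\qquad M=\mathbb E_{kcl}[\tilde e(z)x^\top].
$$

For one complementary label, $\tilde e_k(\bar y)=1-(K-1)\mathbb 1[k=\bar y]$. The constant $1$ corresponds to the sum over known classes in Lemma 1 of [6]. That sum is missing from Proposition 2 there and is needed for unbiasedness.

**Implementation.** Estimate $M$ by its average $\hat M$ over $n$ annotated examples. Make one pass of projected stochastic gradient descent over $n_u$ unlabeled test instances, on the Frobenius ball of radius $H=\sqrt K/\gamma$. Start at zero, use step $H/(3\sqrt{n_u})$, and return the average iterate $\bar W$.

**Theorem 2.** *For every $(\gamma,\eta)$-separable problem with known $\theta$,*
$$
\mathbb E\,R(h_{\bar W})\le4\eta+\frac{4K}{\gamma\sqrt{n\chi}}+\frac{12\sqrt K}{\gamma\sqrt{n_u}}.
$$

Thus a budget $n\chi=O(K^2/\gamma^2)$ gives any fixed accuracy above $4\eta$. The method runs in polynomial time whenever $\tilde e$ can be evaluated efficiently. All proofs are in the Appendix.

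### 3.3. Theoretical Analysis

**Unlimited computation.** We first show that the annotation is not needed for statistical reasons.

**Proposition 3.** *For every $(\gamma,\eta)$-separable problem with known $\theta$, an exponential-time learner attains $\mathbb E R_{det}\le2\eta+\epsilon$ with no annotation. It uses $\tilde O(K/(\gamma^2\epsilon^2))$ unlabeled instances from each of $p_{kcl}$ and $p_{te}$. If $\theta\ge1/2$ is unknown, the same data estimate $\theta$ with expected error at most $2\eta+\epsilon$.*

Theorem 2 and Proposition 3 use standard methods. They serve as benchmarks for the lower bounds below.

**Simulating labels without the secret.** Fix a constant $r\ge3$. Put $\Lambda=\lambda^r$, choose a prime $Q\in[\Lambda^4,2\Lambda^4]$, and put $B=\lfloor Q/(2\lambda^2)\rfloor$. For a distribution $\mu$ on $\mathbb Z_Q^r$, let $P_{s,\mu}$ be the law of
$$
(X,c)=(X,\;v-Xs),\qquad X\text{ uniform on }\{0,\dots,B-1\}^{r\times\lambda},\quad v\sim\mu\text{ independently}.
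$$
Write $\upsilon$ for the uniform law on $\mathbb Z_Q^r$. Then $U=P_{s,\upsilon}$ does not depend on $s$.

Call $\mu$ *samplable* if a polynomial-size circuit maps LWE samples with secret $s$ to a draw from $P_{s,\mu}$, and maps uniform samples to a draw from $U$, both with negligible error.

**Lemma 4.** *For large $\lambda$, there are samplable laws $\nu,\sigma$ and a number $\kappa\ge\Lambda^{-5}$ such that the support $\mathcal V$ of $\nu$ has at most $\Lambda^5$ points, and*
$$
\sigma(0)\ge\kappa,\qquad \nu*\sigma=\kappa\nu+(1-\kappa)\upsilon. \tag{1}
$$

Our hard problems divide the classes into groups, each with its own secret. An instance of a group follows $P_{s,\nu}$, and its class is the hidden value $v=Xs+c$.

A reduction that does not know $s$ can choose a class $v_0\sim\nu$ and generate an instance with $v=v_0+w$, where $w\sim\sigma$. By (1), this creates correctly labeled instances together with *exactly* uniform ones. The distribution of the pool can therefore be reproduced exactly, however large the pool is. Only a small fraction of the uniform instances get the wrong label law, and their effect on each answer is quadratic in that fraction.

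**Lower bound for all protocols.** In the next two theorems, fix $\alpha\in(0,1)$ and $C\ge1$, and let $K^{-C}\le\gamma\le K^{-\alpha}$. Terms $o(1)$ are uniform as $K\to\infty$. Expectations and probabilities include the random choice of the problem.

**Theorem 5.** *Assume LWE. There is a random $(\gamma,K^{-\alpha/200})$-separable pair $(p_{kcl},p_{ac})$ in dimension at most $\gamma^{-2}$ with the following property. For every $\theta$, even if it is known, every interactive learner of size at most $K^C$ and budget at most $K^{2-\alpha}/\gamma^2$ satisfies*
$$
\mathbb E\,R_{det}\ge\min(\theta,1-\theta)-o(1),\qquad \mathbb E\,R\ge\theta-o(1).
$$

**Existence of an augmented class.** Theorem 5 uses a vanishing overlap between the classes. For uniform complementary labels, we can remove the overlap and rule out a much weaker goal.

**Theorem 6.** *Assume LWE, and let $1\le t\le K^{1-\alpha}$. There is a random $(\gamma,0)$-separable pair $(p_{kcl},p_{ac})$ in dimension at most $\gamma^{-2}$ with the following property. Give a circuit of size at most $K^C$:*

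- *$n\le K^{3-\alpha}/(t\gamma^2)$ examples from $p_{kcl}$, each with $t$ uniform complementary labels;*
- *a list of independent unlabeled instances, where a fixed pattern specifies which come from $p_{kcl}$ and which from $p_{ac}$.*

*Then its acceptance probability is the same, up to $o(1)$, for all patterns.*

## 4. Consequences

In this section, we apply the theorems to three questions: (Q1) the cost of common schemes, (Q2) the benefit of designing the questions, and (Q3) the cost of finding the mixture proportion.

### 4.1. Comparison of Annotation Schemes

Table 1 gives the number of annotated instances that an efficient learner needs for constant detection accuracy. Each entry is an upper bound up to a constant and, under LWE, a lower bound up to $K^\alpha$ for every $\alpha>0$. With unlimited computation, every entry would be zero.

**Table 1.** Annotation cost in polynomial time.

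| Annotation of one instance | Cost $\chi$ | Instances needed |
|---|---|---|
| Ordinary label | $K-1$ | $K/\gamma^2$ |
| One uniform complementary label | $1/(K-1)$ | $K^3/\gamma^2$ |
| $t$ uniform complementary labels | $t/(K-t)$ | $K^2(K-t)/(t\gamma^2)$ |
| Any question with $q$ answers | at most $q-1$ | $K^2/(q\gamma^2)$ |
| Any $\rho$-locally private answer, $\rho\le1$ | at most $3\rho^2$ | $K^2/(\rho^2\gamma^2)$ |

For simplicity, let $q$ divide $K$ and let $K$ be even. The fourth row is attained by asking which part of a random balanced partition contains the class. In the last row, privacy gives $|N_k/\bar N-1|\le e^\rho-1$. Randomized response on a random half of the classes attains the row, with $\chi=\tanh^2(\rho/2)$.

### 4.2. Designed Annotation

Theorem 5 covers biased channels, questions tailored to the instance, and active selection from the pool. In the worst case, none of these helps beyond increasing $\chi$. For example, a doubly stochastic channel whose rows are uniform on $D$ complementary labels has cost $K/D-1$. This is consistent with the gains from concentrated channels in [5]. We do not claim a matching upper bound for every asymmetric channel.

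### 4.3. Unknown Mixture Proportion

Averaging Theorem 6 over patterns shows that no efficient test distinguishes $\theta=1$ from $\theta=1/2$. Changing only the origin of the final test instance shows that detection also fails. Hence estimating $\theta$, which [6] treats as a preliminary step, can require essentially as many complementary labels as learning the entire classifier.

## 5. Conclusion

In this paper, we showed that annotation is a computational resource for recognizing augmented classes. Under LWE, an efficient learner needs about $K^2/\gamma^2$ units of $\chi^2$-information, and an unbiased risk estimator needs no more under any symmetric scheme.

The lower bounds are worst-case and lose an arbitrarily small power of $K$. We have not determined whether Theorem 5 holds with $\eta=0$ for all protocols, or what the exact cost of each asymmetric channel is.

## Appendix A. Proofs of Lemma 1 and Theorem 2

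*Proof of Lemma 1.* Put $\xi_k=N_k/\bar N-1$, so that $\sum_k\xi_k=0$. By symmetry, $\mathbb E_{\bar N}[\xi_k\xi_y]$ equals $\chi$ for $k=y$ and is constant for $k\ne y$. That constant must be $-\chi/(K-1)$. Since $\mathbb E[\xi_k\mid y]=\mathbb E_{\bar N}[\xi_k\xi_y]$, we obtain $\mathbb E[\tilde e\mid y]=e_y$.

The conditional second moment does not depend on $y$. It therefore equals
$$
\mathbb E_{\bar N}\|\tilde e\|^2=\frac1K+\frac{(K-1)^2}{K\chi}\le\frac K\chi,
$$
where we used $\chi\le K-1$. Finally, $f_{ac}=0$ gives $\mathbb E_{te}f_y=\theta\langle W,M\rangle$. $\square$

*Proof of Theorem 2.* Taking $p$ concentrated on $y$ shows $\ell\ge0$. If some $y'\ne y$ has $f_{y'}\ge f_y$, taking $p$ uniform on $\{y,y'\}$ shows $\ell\ge1/4$. Thus $R(h_W)\le4R_\ell(W)$.

Let $W^\circ$ have rows $w_k/\gamma$, so that $\|W^\circ\|_F\le H$. For $f=W^\circ x$ and every $p$,
$$
\sum_kp_kf_k-f_y\le-(1-p_y)(1-u),\qquad \tfrac12(1-\|p\|^2)\le1-p_y.
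$$
Hence $\ell\le u$ and $R_\ell(W^\circ)\le\eta$.

We may assume $n\chi\ge K$, since otherwise the claimed bound exceeds $1$. Lemma 1 gives $\mathbb E\|\hat M-M\|_F^2\le K/(n\chi)\le1$. Stochastic gradients have norm at most $1+\|\hat M\|_F$, and $\|M\|_F\le1$, so their mean square is at most $9$.

Let $\hat R$ be $R_\ell$ with $\hat M$ in place of $M$. The standard bound for projected stochastic gradient descent, applied given $\hat M$ and then averaged, yields
$$
\mathbb E\hat R(\bar W)\le\mathbb E\hat R(W^\circ)+3H/\sqrt{n_u}.
$$
Moreover, $\mathbb E\hat R(W^\circ)\le\eta$ and $\mathbb E|R_\ell(\bar W)-\hat R(\bar W)|\le H\sqrt{K/(n\chi)}$. Combining these bounds proves the theorem. $\square$

## Appendix B. Proof of Proposition 3

Put $D=\lceil8K/\gamma^2\rceil$, $m=\lceil D/\epsilon\rceil$ and $e_{ac}=0$. Draw $m$ instances from $p_{te}$. Let $\mathcal C$ consist of the classifiers $h_W$ for which $W$ is a sum of $D$ terms of the form $(e_y-e_{y'})x_i^\top$. This set can be formed without labels, and $\log|\mathcal C|\le D\log(m(K+1)^2)$.

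For the analysis only, run the perceptron with the true labels. Skip examples with $u>1/2$, which have probability at most $2\eta$. On a mistake $\hat y$, add $(e_y-e_{\hat y})x^\top$ to $W$. Each update increases $\langle W,W^\circ\rangle$ by at least $1/2$ and $\|W\|_F^2$ by at most $2$. So there are at most $D$ updates, and every iterate lies in $\mathcal C$. Averaging over the rounds gives $\mathbb E\min_{\mathcal C}R\le2\eta+\epsilon$.

The identity
$$
R_{det}(h)=\Pr_{te}[h\ne ac]+\theta\big(2\Pr_{kcl}[h=ac]-1\big)
$$
involves no labels. By Hoeffding's inequality, $O(\epsilon^{-2}\log|\mathcal C|)$ fresh instances from each distribution estimate both probabilities uniformly over $\mathcal C$, with expected error $\epsilon$. Minimizing the estimate gives expected detection risk $2\eta+O(\epsilon)$.

For $\theta\ge1/2$, the difference $\Pr_{te}[h=ac]-\Pr_{kcl}[h=ac]$ lies between $1-\theta-R_{det}(h)$ and $1-\theta$. Its empirical maximum over $\mathcal C$ therefore estimates $1-\theta$ with expected error $2\eta+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. $\square$

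## Appendix C. Proof of Lemma 4

**Good directions.** Let $X_1$ be uniform on $\{0,\dots,B-1\}^r$, and let $\hat D(\xi)=\mathbb E\,e^{2\pi i\langle\xi,X_1\rangle/Q}$. A coordinate with $0<|\xi_\ell|<Q/2$ contributes a factor of modulus at most $Q/(2B|\xi_\ell|)$. Thus, for large $\lambda$,
$$
\sum_\xi|\hat D(\xi)|\le\Big(\frac QB(2+\ln Q)\Big)^r\le\Lambda^3.
$$
For nonzero $\zeta\in\mathbb Z_Q^r$, put
$$
S(\zeta)=\sum_{\xi\ne0,\ \langle\xi,\zeta\rangle=0}|\hat D(\xi)|.
$$
Call $\zeta$ *good* if $S(\zeta)\le1/\lambda$. Averaging over $\zeta$ gives some $\zeta_0$ with $S(\zeta_0)\le\Lambda^3/Q\le1/\Lambda$.

Now take any $\zeta_1\notin\mathrm{span}(\zeta_0)$. Each $\xi$ that is not orthogonal to $\zeta_0$ is orthogonal to $\zeta_1+h\zeta_0$ for exactly one $h\in\mathbb Z_Q$. So the average of $S(\zeta_1+h\zeta_0)$ over $h$ is at most $2/\Lambda$. Hence *every* such $\zeta_1$ has a good translate $\zeta_1+h\zeta_0$. There are polynomially many vectors, so these translates can be tabulated.

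**A sampler.** Let $T\in\mathbb Z_Q^{(r-1)\times r}$ have its kernel spanned by a good vector. Fourier inversion gives $\Pr[TX_1=a]\le(1+1/\lambda)Q^{1-r}$ for every $a$.

Take $r-1$ LWE samples $(A,b=As+e)$, and let $A_1,\dots,A_\lambda$ be the columns of $A$. Accept them with probability
$$
\prod_{i=1}^\lambda\frac{Q^{r-1}\Pr[TX_1=A_i]}{1+1/\lambda},
$$
and otherwise try again. Each attempt succeeds with probability $(1+1/\lambda)^{-\lambda}>1/3$.

After acceptance, choose $X$ uniformly in its box subject to $TX=A$. Choose $c$ uniformly subject to $Tc=-b$. Enumeration takes polynomial time because $r$ is constant.

Then $X$ is uniform and independent of $e$. Given $X$ and $e$, the vector $v=Xs+c$ is uniform on $\{v:Tv=-e\}$, so $v$ is independent of $X$. If instead $b$ is uniform, the output has law $U$. Thus the law of $v$ is samplable, and this remains true when $T$ is random.

**The two laws.** Fix $T_0$ with kernel $\mathrm{span}(\zeta_0)$, and let $\nu$ be the resulting law of $v$. Its support has at most $Q(2\lambda+1)^{r-1}\le\Lambda^5$ points.

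To define $\sigma$, choose $\zeta_1$ uniformly outside $\mathrm{span}(\zeta_0)$ and take its good translate $\zeta$. Then choose $T$ uniformly among the matrices with kernel $\mathrm{span}(\zeta)$. Put $\varphi_0=\varphi(0)^{r-1}\ge(2\lambda+1)^{1-r}$.

Given $\zeta$, a draw $w\sim\sigma$ is uniform on $\mathrm{span}(\zeta)$ with probability $\varphi_0$, and uniform off that line otherwise. In particular, $\sigma(0)=\varphi_0/Q$.

The vector $T_0\zeta=T_0\zeta_1$ is uniform among nonzero vectors. Consequently, the law of $T_0w$ is constant on nonzero vectors. It can therefore be written as $\kappa$ times the point mass at zero plus $1-\kappa$ times the uniform law, where
$$
\kappa+(1-\kappa)Q^{1-r}=\frac{\varphi_0}Q+(1-\varphi_0)\frac{Q-1}{Q^r-Q}.
$$
Since $(Q-1)/(Q^r-Q)\le Q^{1-r}$, this gives
$$
\Lambda^{-5}\le\frac{\varphi_0}{2Q}\le\kappa\le\frac{\varphi_0}Q=\sigma(0).
$$
Both sides of the identity in (1) are invariant under translation by $\ker T_0$, and they have the same image under $T_0$. They are therefore equal. $\square$

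## Appendix D. The Hard Problems

Set
$$
r=\Big\lceil\frac{200(C+1)}\alpha\Big\rceil,\quad \lambda=\lfloor K^{\alpha/(100r)}\rfloor,\quad G=\lfloor K/\Lambda^5\rfloor,\quad J=\lfloor\gamma^{-2}\Lambda^{-38}\rfloor.
$$
For large $K$, all parameters are polynomial in $\lambda$, and
$$
K^{\alpha/101}\le\Lambda\le K^{\alpha/100},\quad G\ge\frac K{2\Lambda^5},\quad \frac1J\le2\gamma^2\Lambda^{38},\quad K^{C+1}B^{-r}=o(1). \tag{2}
$$

Identify $G|\mathcal V|$ of the classes with pairs $(g,v)\in[G]\times\mathcal V$, and call $g$ the *group*. Draw independent secrets $s_{j,g}$ for all *blocks* $j\in[J]$ and groups $g$. A raw instance is a triple $(j,X,c)$. It lies in the *cell* $(g,v)$ if $Xs_{j,g}+c=v$.

Given probabilities $p_0,p_1,\dots,p_G$, define the *ideal problem* as follows. The block $j$ is always uniform.

- With probability $p_g$, where $g\ge1$, a known example is *planted* of type $(j,g)$. Here $v\sim\nu$, $X$ is uniform, $c=v-Xs_{j,g}$, and the label is $(g,v)$.
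- With probability $p_0$, a known example is *background*. Here $(X,c)\sim U$, and the label is uniform on $[K]$.
- An augmented example has $(X,c)\sim U$.

**Lemma 7.** *There is an efficient embedding, independent of the secrets, of raw instances into the unit ball of dimension at most $\gamma^{-2}$. For all secrets there are vectors $w_k$ of norm at most $1$ such that $u\le\Lambda^9$ everywhere. Moreover, $u=0$ for planted examples lying only in their own cell, and for augmented examples lying in no cell.*

*Proof.* Write $[a]$ for the representative of $a$ in $(-Q/2,Q/2)$. Let $X^\ell$ be row $\ell$ of $X$. Since $|\langle X^\ell,s_{j,g}\rangle|<Q/2$, the integer
$$
F_{g,v}=1-2\sum_{\ell=1}^r\big(\langle X^\ell,s_{j,g}\rangle-[v_\ell-c_\ell]\big)^2
$$
equals $1$ in the cell $(g,v)$ and is at most $-1$ elsewhere. Also $|F_{g,v}|\le2rQ^2$. For unused classes, put $F_k=-1$.

Let $\tilde X^\ell=(X^\ell,1)$. Define a feature vector $\psi$ with one matrix slot for each element of $[J]\times[r]\times\mathbb Z_Q$. Put $\tilde X^\ell(\tilde X^\ell)^\top$ in slot $(j,\ell,c_\ell)$ for each $\ell$, and zero in all other slots. The dimension is $JrQ(\lambda+1)^2\le\gamma^{-2}$, and $x=\psi/(rQ^2)$ has norm at most $1$.

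Each $F_k$ is linear in $\psi$, with a coefficient matrix of Frobenius norm at most $Q^2$ in each slot. Hence $\gamma F_k=\langle w_k,x\rangle$ with
$$
\|w_k\|\le\gamma rQ^2\cdot\sqrt{JrQ}\,Q^2\le\gamma\sqrt J\,\Lambda^{19}\le1.
$$
The claims about $u$ follow, using $1+4rQ^2\le\Lambda^9$. $\square$

The secrets are distinct except with negligible probability. In the exceptional case, use any fixed separable problem.

For distinct secrets, a planted example lies in a specified cell of another group with probability at most $B^{-r}$, since each row of $X$ must satisfy a nontrivial linear equation. Cells of the same group are disjoint. An augmented example lies in a specified cell with probability $Q^{-r}$.

The *actual problem* is obtained by conditioning each of the two distributions on the absence of these collisions. By (2), this changes the joint law of $K^C+1$ examples by $o(1)$ in total variation. It therefore suffices to prove the lower bounds for the ideal problem.

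## Appendix E. Proof of Theorem 5

Take $p_0=\Lambda^{-10}$ and $p_g=(1-p_0)/G$. By Lemma 7, the actual problem has mean hinge loss at most $2p_0\Lambda^9\le K^{-\alpha/200}$.

**Step 1: a simulation with the correct pool.** Fix $(j,g)$ and write $s=s_{j,g}$. Call a pool example *relevant* if it is planted of type $(j,g)$ or is background in block $j$. For such an example, $v=Xs+c$ has law
$$
a\nu+(1-a)\upsilon,\qquad a=\frac{p_g}{p_0+p_g}.
$$
Put $\delta=a/\kappa$. Then $\delta\le\Lambda^{15}/G\le1/2$.

The simulation changes only the relevant examples. With probability $\delta$, it makes such an example *tagged*: it draws $v_0\sim\nu$ and $w\sim\sigma$, uses $v=v_0+w$, and assigns the label $(g,v_0)$. Otherwise it uses a uniform $v$ and a uniform label. In both cases, $X$ is uniform and independent.

By (1), the simulated $v$ has law $\delta\kappa\nu+(1-\delta\kappa)\upsilon$, which is exactly its real law. Only the conditional laws of the hidden labels differ.

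**Step 2: comparing the labels.** In each experiment, a relevant example has both $v\in\mathcal V$ and a label other than $(g,v)$ with probability at most $|\mathcal V|Q^{-r}$. In the real experiment, this requires a background example. In the simulation, the probability is at most
$$
(1-\delta)|\mathcal V|Q^{-r}+\delta\big(\kappa+(1-\kappa)|\mathcal V|Q^{-r}-\sigma(0)\big)\le|\mathcal V|Q^{-r}.
$$
We may thus modify the simulation to use the real conditional label law whenever $v\in\mathcal V$. This changes it by at most $2K^C|\mathcal V|Q^{-r}=o(1)$ in total variation.

For $v\notin\mathcal V$, the real label is uniform. The simulated example is tagged with conditional probability $\delta'=\delta(1-\kappa)/(1-a)\le\delta$, and a tagged label belongs to group $g$.

If this example is annotated through $N$, its real answer has law $\bar N$. Its simulated answer has law $(1-\delta')\bar N+\delta'N'$, where $N'$ is a mixture of rows from group $g$. Using $\mathrm{KL}\le\chi^2$ and convexity,
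$$
\mathrm{KL}\big(\bar N\,\big\|\,(1-\delta')\bar N+\delta'N'\big)\le2\delta^2\sum_{k\text{ in group }g}\chi^2(N_k\|\bar N). \tag{3}
$$

**Step 3: summing over the interaction.** Condition on the secrets, all training instances, which examples are relevant, all other labels, and the learner's randomness. These variables have the same joint law in both experiments. The remaining labels are independent, and each is used at most once.

Let $\mathrm{KL}_{j,g}$ be the divergence from the real experiment to the modified simulation, on these variables and the answers. By the chain rule, it is at most the expected sum of the right side of (3) over the queries in block $j$. This expectation is taken in the real experiment, which is the same for every $(j,g)$.

Each query lies in one block, so $\sum_{j,g}\mathrm{KL}_{j,g}\le2\delta^2K\mathcal I$. By (2),
$$
\frac1{JG}\sum_{j,g}\mathrm{KL}_{j,g}\le\frac{2\Lambda^{30}K\mathcal I}{JG^3}\le32\Lambda^{83}\frac{\mathcal I\gamma^2}{K^2}\le32\Lambda^{-17}.
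$$
Let $\epsilon_{j,g}$ be the total variation distance between the real and the unmodified simulated laws of the secrets and the learner's view. By Pinsker's inequality and Step 2, the average of $\epsilon_{j,g}$ is $o(1)$.

**Step 4: applying LWE.** A circuit can run the unmodified simulation from LWE samples with secret $s$, drawing the other secrets itself. It makes a tagged example by sampling $P_{s,\sigma}$ and adding $v_0$ to $c$. It then knows every pool label and can answer every query. It makes unlabeled and test instances of type $(j,g)$ by sampling $P_{s,\nu}$.

For a set $\mathcal S$ of labels, let $q_{j,g}(\mathcal S)$ be the real probability of predicting in $\mathcal S$ on a test instance of type $(j,g)$. Let $q_j(\mathcal S)$ be the same probability for an augmented test instance in block $j$.

When the LWE samples are replaced by uniform ones, the two test experiments become identical. Hence, up to a negligible term,
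$$
|q_{j,g}(\mathcal S)-q_j(\mathcal S)|\le2\epsilon_{j,g}.
$$

Take $\mathcal S=\{ac\}$ and average. The expected rates of predicting $ac$ under $p_{kcl}$ and $p_{ac}$ differ by $o(1)$, which proves the detection bound.

Next take $\mathcal S$ to be group $g$. The groups are disjoint, so the expected accuracy under $p_{kcl}$ is at most $p_0+1/G+o(1)=o(1)$. This proves the classification bound. $\square$

## Appendix F. Proof of Theorem 6

We must now replace the instances of all groups in turn, so each replacement must have negligible error. The following lemma provides this.

**Lemma 8.** *Consider a Poisson process of pairs $(v,z)$, with polynomial total mass and polynomial-length descriptions of $z$. Suppose its intensity is*
$$
\mu(v,z)=\beta(z)Q^{-r}+\nu(v)f(v,z),
$$
*where $\beta>0$, $f\ge0$, and $\bar f(z)=\max_vf(v,z)$ satisfies $\sum_z\bar f(z)^2/\beta(z)\le\kappa^2$. Encode each point as $(X,v-Xs,z)$ with a fresh uniform $X$, and let $\Pi$ be the randomly ordered list. Under LWE, polynomially many LWE samples with secret $s$ remain indistinguishable from uniform samples given $\Pi$.*

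*Proof.* Consider the intensity
$$
\mu'(v,z)=\beta(z)Q^{-r}+\kappa^{-1}\sum_{v_0}\nu(v_0)f(v_0,z)\,\sigma(v-v_0).
$$
Its encoded process can be generated from LWE samples by Lemma 4, since the counts and the pairs $(v_0,z)$ do not depend on $s$. So under $\mu'$, a circuit given $\Pi$ and further LWE samples finds $s$ with negligible probability.

We have
$$
\mu'(v,z)-\mu(v,z)=\kappa^{-1}\sum_{v_0}f(v_0,z)\,\nu(v_0)\big(\sigma(v-v_0)-\kappa\mathbb 1[v=v_0]\big).
$$
By (1), all terms are nonnegative, and the right side is at most $\kappa^{-1}\bar f(z)Q^{-r}$. The likelihood ratio of the two Poisson processes therefore has second moment
$$
\exp\Big(\sum_{v,z}\frac{(\mu-\mu')^2}{\mu'}\Big)\le\exp(1)
$$
under $\mu'$. By Cauchy–Schwarz, the probability of finding $s$ is also negligible under $\mu$.

Suppose a distinguisher given $\Pi$ has inverse-polynomial advantage $\epsilon$, with positive sign. With probability at least $\epsilon/2$ over $(s,\Pi)$, its conditional advantage is at least $\epsilon/2$.

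To test a guess $s'$ for coordinate $i$ of $s$, transform fresh LWE samples by
$$
(a,b)\mapsto(a+he_i,\;b+hs'),
$$
using a new uniform $h\in\mathbb Z_Q$ for each sample. The results are LWE samples if $s'=s_i$, and uniform samples otherwise.

Keep $\Pi$ fixed, estimate the acceptance probability of every guess to within $\epsilon/8$, and choose the largest. Doing this for every coordinate recovers $s$ with probability at least $\epsilon/4$, a contradiction. $\square$

*Proof of Theorem 6.* Put $\tau=\Lambda/G\le2\Lambda^6/K$, and take
$$
p_g=\tau(1-\tau)^{g-1}\quad(1\le g\le G),\qquad p_0=(1-\tau)^G\le e^{-\Lambda}.
$$
In the actual problem, also condition on the example not being background. This has negligible effect and makes the problem $(\gamma,0)$-separable.

By adding ignored examples, assume $n\ge K$. Draw a Poisson number of annotated examples with mean $2n$, and give the circuit the first $n$ in random order. There are enough examples except with negligible probability. Put $m=2n/J$.

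An answer $z$ is a set of $t$ classes. Say that it *touches* group $g$ if it contains a class of that group. A planted example of group $g$ is *plain* if its answer does not touch $g$. Such an answer is equally likely for every class in the group. So, given its answer, a plain instance has law $P_{s_{j,g},\nu}$.

Process the pairs $(j,g)$ in order of decreasing $g$. At each step, replace the plain instances and the unlabeled instances of type $(j,g)$ by draws from $U$, keeping their blocks and answers.

Consider the step $(j,g)$. The annotated background examples in block $j$, together with the plain examples already replaced there, form a Poisson process with uniform instances. Let $\beta(z)$ be its intensity.

The background and the groups $g'>g$ have total probability $(1-\tau)^g$. Each such group has probability at most $\tau(1-\tau)^g$, and $z$ touches at most $t$ groups. Every nonzero $N_k(z)$ lies between $\bar N(z)$ and $2\bar N(z)$. Since $t\tau\le1/2$,
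$$
\beta(z)\ge\tfrac12m(1-\tau)^g\bar N(z).
$$

The annotated examples of type $(j,g)$ that are not plain have intensity $\nu(v)f(v,z)$, where
$$
\bar f(z)\le2mp_g\bar N(z)\,\mathbb 1[z\text{ touches }g].
$$
Under $\bar N$, the probability of touching $g$ is at most $\Lambda^5t/K$. Also $p_g^2/(1-\tau)^g\le2\tau^2$. Therefore, by (2),
$$
\sum_z\frac{\bar f(z)^2}{\beta(z)}\le\frac{16m\tau^2\Lambda^5t}K\le256\Lambda^{55}\frac{nt\gamma^2}{K^3}\le256\Lambda^{-45}\le\kappa^2.
$$

Apply Lemma 8 with $\Pi$ equal to the union of these two processes. The instances being replaced are generated from the challenge samples by the sampler for $\nu$. Their number and answers, and all remaining data, are independent of $s_{j,g}$ and $\Pi$, so they can be hard-wired. Thus this step changes the acceptance probability negligibly.

There are polynomially many steps. After the last one, every unlabeled instance is uniform and independent of all other data, so the input distribution no longer depends on the pattern. $\square$
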